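# Sharp Limits for the Risk Bound of the Untruncated Hermite Projection Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** Dussap (2023) states a bias-variance bound for the untruncated least squares estimator on models whose stability constant is at most $\alpha n/\log n$, with $\alpha<1/3$ at best. We determine how far this bound extends for the tensorized Hermite basis and an i.i.d. design with a bounded density on $\mathbb R^p$. If the design is not sub-Gaussian, the risk is always infinite. If it is sub-Gaussian with an $s$-Hölder density ($s=0$ meaning bounded), the bound holds for large $n$, with leading constant $1+o(1)$ and no remainder, for every $\alpha<(1+s)/2$. For $p\ge2$, we construct a design in this class for which the bound fails by a power of $n$, along a subsequence, for every $\alpha>(1+s)/2$. For $p=1$ there is no such threshold: under a sub-Gaussian design, every $\alpha$ is admissible.

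**Keywords** nonparametric regression · Hermite basis · least squares · smallest eigenvalue · lower bound

## 1 Introduction

Suppose that we observe
$$Y_i=b(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The $X_i\in\mathbb R^p$ are i.i.d., and their distribution $\mu$ has a bounded density $f$. The errors are i.i.d., centered, independent of the design and of variance $\sigma^2\in(0,\infty)$, and $b\in \mathrm L^2(\mu)$.

Let $\hat b_{\boldsymbol m}$ be the least squares estimator on a space $S_{\boldsymbol m}$ spanned by $D_{\boldsymbol m}$ tensorized Hermite functions. We ask when $\mathbb E\|b-\hat b_{\boldsymbol m}\|_\mu^2$ is comparable to
$$\mathcal R_n(\boldsymbol m,b):=\inf_{t\in S_{\boldsymbol m}}\|b-t\|_\mu^2+\sigma^2\frac{D_{\boldsymbol m}}n .$$

The difficulty comes from the rare samples whose Gram matrix is almost singular. The matrix Chernoff bound of Tropp (2012) controls their probability, but not the loss incurred on them. For this reason Cohen et al (2013) clip the estimator at a known bound on $b$, and Comte and Genon-Catalot (2020) replace it by zero on such samples.

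Less is known about the estimator itself. Mourtada (2022) shows that it is exactly minimax on the linear model, and bounds its expected risk under a small-ball condition. The constants of that condition depend here on $\boldsymbol m$. Zhu and Lu (2026) find the tail exponent of the risk for design matrices with i.i.d. entries.

The closest work is Theorem 1 of Dussap (2023). It asserts a bound of order $\mathcal R_n(\boldsymbol m,b)$, with no truncation and no small-ball condition, on the collection $\mathscr M_{n,\alpha}$ defined in (1) below. It requires $b\in\mathrm L^{2r}(\mu)$ with $r>1$, and $\alpha<1/(2r'+1)\le1/3$, where $r'$ is conjugate to $r$.

We obtain three results on the scope of this statement.

1. It needs a tail assumption. If $\mu$ is not sub-Gaussian, the risk is infinite for all $n$ and $\boldsymbol m$ (Proposition 1).
2. For sub-Gaussian designs, a stronger bound holds for large $n$. It covers every $\alpha<(1+s)/2$ when $f$ is $s$-Hölder, and every $\alpha$ when $p=1$ (Theorem 1).
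3. When $p\ge2$, the constant $(1+s)/2$ cannot be increased (Theorem 2).

Thus, for sub-Gaussian designs with a bounded density, the critical constant is $1/2$ in multiple regression and $+\infty$ in simple regression.

*Outline of the paper* Section 2 introduces the estimator and treats designs that are not sub-Gaussian. Sections 3 and 4 state the upper and lower bounds, and Section 5 lists what remains open. Section 6 contains the proofs. The classical inequalities we use are stated in the Appendix.

*Notations*

- $\|\cdot\|$ and $\|\cdot\|_\mu$ are the $\mathrm L^2$ norms for Lebesgue measure and for $\mu$. We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set.
- $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of a symmetric matrix.
- $\mu$ is *sub-Gaussian* if $\int e^{c|x|^2}\mathrm d\mu<\infty$ for some $c>0$.
- $\mathcal H^0$ is the space of bounded measurable functions. For $s>0$, $\mathcal H^s$ is the space of functions with bounded derivatives of all orders less than $s$, those of order $\lceil s\rceil-1$ being Hölder with exponent $s-\lceil s\rceil+1$. We set $\gamma:=2/(1+s)$.

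## 2 Projection estimator

Let $(\varphi_j)_{j\ge0}$ be the orthonormal Hermite functions, $\varphi_{\boldsymbol j}$ their tensor products, and $\omega(x):=e^{-|x|^2/2}$. For $\boldsymbol m\in\mathbb N_+^p$, let $S_{\boldsymbol m}$ be the span of the $\varphi_{\boldsymbol j}$ with $j_k<m_k$ for all $k$. Its elements are the functions $\omega P$, where $P$ is a polynomial of degree less than $m_k$ in $x_k$. Its dimension is $D_{\boldsymbol m}=m_1\cdots m_p$.

Let $\mathbf G_{\boldsymbol m}$ be the Gram matrix of this basis in $\mathrm L^2(\mu)$, and let $K_{\boldsymbol m}:=\sup_x\sum_{\boldsymbol j}\varphi_{\boldsymbol j}(x)^2$. The collection of Dussap (2023) is
$$\mathscr M_{n,\alpha}:=\Big\{\boldsymbol m:\ K_{\boldsymbol m}\big(\|\mathbf G_{\boldsymbol m}^{-1}\|_{\rm op}\vee1\big)\le\alpha\frac n{\log n}\Big\}.\tag{1}$$

Let $\psi$ be the column vector formed by a $\mu$-orthonormal basis of $S_{\boldsymbol m}$, and set $\mathbf A_N:=\sum_{i\le N}\psi(X_i)\psi(X_i)^\top$. Since $\mu$ has a density, $\mathbf A_n$ is a.s. invertible for $n\ge D_{\boldsymbol m}$. The coordinates of $\hat b_{\boldsymbol m}$ are then $\mathbf A_n^{-1}\sum_iY_i\psi(X_i)$.

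Write $b^\perp$ for $b$ minus its $\mu$-orthogonal projection on $S_{\boldsymbol m}$. Conditioning on the design gives
$$\mathbb E\|b-\hat b_{\boldsymbol m}\|_\mu^2=\|b^\perp\|_\mu^2+\mathbb E\Big|\mathbf A_n^{-1}\sum_{i=1}^nb^\perp(X_i)\psi(X_i)\Big|^2+\sigma^2\,\mathbb E\operatorname{Tr}\mathbf A_n^{-1}.\tag{2}$$
In particular, for every nonzero $t\in S_{\boldsymbol m}$,
$$\mathbb E\|b-\hat b_{\boldsymbol m}\|_\mu^2\ \ge\ \sigma^2\,\mathbb E\operatorname{Tr}\mathbf A_n^{-1}\ \ge\ \sigma^2\,\mathbb E\frac{\|t\|_\mu^2}{\sum_it(X_i)^2}.\tag{3}$$

**Proposition 1** *If $\mu$ is not sub-Gaussian, then $\mathbb E\|b-\hat b_{\boldsymbol m}\|_\mu^2=+\infty$ for all $b$, all $\boldsymbol m$ and all $n\ge D_{\boldsymbol m}$.*

*Remark 1* The Laplace designs simulated by Dussap (2023) are therefore counterexamples to Theorem 1 of that paper. The gap is in inequality (16) of the manuscript, where $\|\mathbf G_{\boldsymbol m}^{-1}\|_{\rm op}$ is used in place of its empirical counterpart. Our examples do not concern the adaptive estimators of that paper, whose definition bounds the empirical quantity.

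## 3 Upper bound on the risk

**Theorem 1** *Let $\mu$ be sub-Gaussian with a density $f\in\mathcal H^s$, $s\ge0$, and let $\alpha>0$. Assume that*
$$\alpha<\frac{1+s}2\qquad\text{or}\qquad p=1.$$
*There exist $n_0$ and $\epsilon_n\to0$, depending only on $\mu$ and $\alpha$, such that for all $n\ge n_0$, $\boldsymbol m\in\mathscr M_{n,\alpha}$ and $b\in\mathrm L^2(\mu)$,*
$$\mathcal R_n(\boldsymbol m,b)\ \le\ \mathbb E\|b-\hat b_{\boldsymbol m}\|_\mu^2\ \le\ (1+\epsilon_n)\,\mathcal R_n(\boldsymbol m,b).$$

*Remark 2* Compared with the statement of Dussap (2023), the range of $\alpha$ is larger and square integrability of $b$ suffices. There is no remainder, and the constant in front of the variance tends to $1$ instead of being at least $2$. A nondegenerate Gaussian density belongs to every $\mathcal H^s$, so it allows every $\alpha$ in every dimension.

## 4 Lower bound in multiple regression

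**Theorem 2** *Let $p\ge2$ and $s\ge0$. There is a sub-Gaussian distribution $\mu$ with a density in $\mathcal H^s$ that has the following property. For every $\alpha>0$, there are integers $n_j\to\infty$ and models $\boldsymbol m_j\in\mathscr M_{n_j,\alpha}$ such that, with $n_j$ observations and for every $b\in\mathrm L^2(\mu)$,*
$$\mathbb E\|b-\hat b_{\boldsymbol m_j}\|_\mu^2\ \ge\ \sigma^2\frac{D_{\boldsymbol m_j}}{n_j}\times n_j^{\frac2{1+s}-\frac1\alpha-o(1)}.$$

Taking $b=0$ shows that for $\alpha>(1+s)/2$, no bound of the form $C\mathcal R_n(\boldsymbol m,b)+C/n$ holds on $\mathscr M_{n,\alpha}$. For $s=0$ and $\alpha>1$, the risk even tends to infinity along the sequence.

*Remark 3* Under Gaussian noise, $\sigma^2\mathbb E\operatorname{Tr}\mathbf A_n^{-1}$ is the minimax risk over $b\in S_{\boldsymbol m}$ (Mourtada 2022, Theorem 1). Proposition 1 and Theorem 2 are proved through (3), so they also bound the worst-case risk over $S_{\boldsymbol m}$ of every estimator.

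*Remark 4* The threshold has the following interpretation. On $\mathscr M_{n,\alpha}$, the sample can miss one direction $t$ with probability about $n^{-1/\alpha}$. The other directions can be kept stable by a mass of about $1/n$ placed along $\{t=0\}$. An $s$-Hölder density can confine this mass to a strip of width $n^{-1/(1+s)}$, and then missing $t$ multiplies the variance by $n^{2/(1+s)}$. On the real line this cannot be arranged, because dividing $t$ by suitable linear factors produces many other directions that the sample would also have to miss.

## 5 Concluding remark

For i.i.d. designs and the Hermite basis, the bias-variance bound requires sub-Gaussian tails. When $p\ge2$, its critical constant over sub-Gaussian $s$-Hölder densities is $(1+s)/2$. We do not decide the boundary case $\alpha=(1+s)/2$, and we give no numerical value for $n_0$. Our negative results apply a fortiori to the independent, non-identically distributed framework of Dussap (2023). Theorem 1 is proved only for identically distributed covariates.

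## 6 Proofs

### 6.1 Proof of Proposition 1

Since $\mu$ is not sub-Gaussian, there are arbitrarily large $R$ with $\mu(|x|>R)\ge e^{-R^2/(2n)}$. With probability at least $e^{-R^2/2}$, all the $|X_i|$ then exceed $R$, and so $\sum_i\omega(X_i)^2\le ne^{-R^2}$. By (3) with $t=\omega$, the risk is at least $\sigma^2\|\omega\|_\mu^2e^{R^2/2}/n$. Let $R\to\infty$. □

### 6.2 Proof of Theorem 1

We drop the index $\boldsymbol m$ from $S$, $D$ and $K$, and we set
$$\ell:=\log n,\quad L:=\alpha n/\ell,\quad J:=\lceil\ell^{1/4}\rceil,\quad N:=\lceil n\ell^{-1/8}\rceil,\quad Q:=[-\ell,\ell]^p.$$
Throughout, $n$ is large. The positive constants $c,C$ may change from line to line. They and all $o(\cdot)$ terms are uniform over $\boldsymbol m\in\mathscr M_{n,\alpha}$.

From (1), the bounds $\pi^{-p/2}\le K\le D$ and the tail assumption, we get
$$|\psi(x)|^2\le L,\qquad \|F\|^2\le n\|F\|_\mu^2\quad(F\in S),\qquad\mu(Q^c)\le e^{-c\ell^2}.\tag{4}$$

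Take $F=x_k^d\omega$ with $d=m_k-1$. By Stirling's formula, $F^2/\|F\|^2$ is at most $C$ everywhere, and at most $C(e/4)^d$ where $x_k^2\le d/4$. Hence $\|F\|_\mu^2\le Ce^{-cd}\|F\|^2$, and (4) gives
$$m_k\le C\ell,\qquad K\le D\le\ell^C.\tag{5}$$

We first dispose of extremely small eigenvalues.

**Lemma 1** *There is a constant $C_0$ such that $\mathbb P[\lambda_1(\mathbf A_N)\le u]\le u^{\sqrt n}$ for all $0<u\le u_0:=e^{-C_0\ell\log\ell}$.*

*Proof* Let $t=\omega P\in S$ with $\|t\|_\mu=1$. The total degree of $P$ is at most $d:=\lceil C\ell\rceil$. Put $P_*:=\sup_{[-1,1]^p}|P|$. Chebyshev's bound $|P(x)|\le(2\vee2|x|)^dP_*$ gives $1\le\sup|t|\le e^{C\ell\log\ell}P_*$.

Let $y\le e^{-C_1\ell\log\ell}$ with $C_1$ large, and let $R^2:=\log(1/y)/p$. On $[-R,R]^p$ we have $\omega\ge y^{1/2}$, so there $|t|\le y$ implies $|P|\le y^{1/4}P_*$. By the Remez inequality (A1),
$$\mu(|t|\le y)\le Ce^{-cR^2}+CR^py^{1/(4d)}\le y^{1/(8d)}.$$

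Take a net of mesh $\sqrt{u/n}$ in the unit sphere of $(S,\|\cdot\|_\mu)$, with at most $(3\sqrt{n/u})^D\le u^{-D}$ elements. If $\lambda_1(\mathbf A_N)\le u$, then by (4) one of them satisfies $|t(X_i)|\le2\sqrt u$ for all $i\le N$. For $C_0$ large, this has probability at most $u^{-D}(2\sqrt u)^{N/(8d)}\le u^{\sqrt n}$. □

For larger eigenvalues a union bound is too costly. Instead we follow a potential under rank-one updates, in the spirit of Srivastava and Vershynin (2013). Define the nonincreasing function
$$q(u):=\inf_{t\in S,\ \|t\|_\mu=1}\int\Big(\frac{t^2}u\wedge1\Big)\mathrm d\mu .$$

**Lemma 2** *Uniformly in $0<u\le L/D$,*
$$\mathbb P[\lambda_1(\mathbf A_{n-1})\le u]\le\exp\Big(\ell^{5/6}-(1-o(1))\,n\,q\big(ue^{\ell^{3/4}}\big)\Big)+e^{-c\ell^{9/8}}.$$

*Proof* Suppose first that $D\ge J$. A symmetric matrix $\mathbf H$ acts on $\bigwedge^J\mathbb R^D$ by
$$v_1\wedge\dots\wedge v_J\mapsto\sum_iv_1\wedge\dots\wedge\mathbf Hv_i\wedge\dots\wedge v_J.$$
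This operator is linear in $\mathbf H$, and its eigenvalues are the sums of $J$ eigenvalues of $\mathbf H$ with distinct indices. For $\mathbf H=\psi(X_i)\psi(X_i)^\top$, it is positive semi-definite, has norm at most $L$ and has mean $J\,\mathbf I$. The Chernoff bound (C1) gives
$$\mathbb P[\lambda_J(\mathbf A_N)\le N/2]\le D^Je^{-JN/(8L)}\le e^{-c\ell^{9/8}}.$$

Together with Lemma 1, this yields, for any $D$, an event $\Omega$ determined by $X_1,\dots,X_N$ with $\mathbb P[\Omega^c]\le e^{-c\ell^{9/8}}$. On $\Omega$, all eigenvalues of $\mathbf A_N$ exceed $u_0$, and fewer than $J$ of them are below $L$.

Let $\rho:=L/D$ and $\Phi_i:=\det(\mathbf I+\rho\mathbf A_i^{-1})\ge1$. On $\Omega$,
$$\log\Phi_N\le CJ\ell\log\ell+1\le\ell^{3/2}.$$
Writing $v=\psi(X_{i+1})$, the matrix determinant lemma gives
$$\Phi_{i+1}=\frac{\Phi_i}{1+z},\qquad z:=\frac{v^\top\big(\mathbf A_i^{-1}-(\mathbf A_i+\rho\mathbf I)^{-1}\big)v}{1+v^\top(\mathbf A_i+\rho\mathbf I)^{-1}v}.$$

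Suppose that $\lambda_1(\mathbf A_i)\le u$, and let $t\in S$ correspond to a unit eigenvector for this eigenvalue. The numerator of $z$ is at least $t(X_{i+1})^2/(2u)$, and its denominator is at most $2D$. With $u':=ue^{\ell^{3/4}}$ and $B:=e^{\ell^{3/4}}/(4D)$, we obtain
$$z\ge B\,\big(t(X_{i+1})^2/u'\wedge1\big).$$

Let $\theta:=\ell^{-2/3}$, so that $(1+B)^{-\theta}\to0$. By convexity, $(1+By)^{-\theta}\le1-(1-o(1))y$ for $y\in[0,1]$. Therefore, on $\{\lambda_1(\mathbf A_i)\le u\}$,
$$\mathbb E[\Phi_{i+1}^\theta\mid X_1,\dots,X_i]\le\Phi_i^\theta\,e^{-(1-o(1))q(u')}.$$
These events decrease with $i$. Iterate from $i=N$ to $n-2$, and use $\Phi_{n-1}\ge1$ together with $\Phi_N^\theta\le e^{\ell^{5/6}}$ on $\Omega$. □

We now bound $q$ from below. For a subspace $W\subset S$ and a measurable set $E\subset Q$, put
$$\Theta(W,E):=\sup_{F\in W,\ \|F\|=1}\int_EF^2\,\mathrm d\mu .$$
Let $(F_i)$ be a $\mu$-orthonormal basis of $W$. By (4), $\sum_iF_i^2\le L$ and $\int_EF_i^2\mathrm d\mu\le n\Theta(W,E)$. Integrating $\sum_iF_i^2$ over $E^c$ gives
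$$\mu(E^c)\ge\big(1-n\Theta(W,E)\big)\frac{\dim W}L.\tag{6}$$
The next two lemmas show that one more dimension costs at most a factor $n^{\gamma+o(1)}$ in $\Theta$.

**Lemma 3** *Let $F\in S$ with $\|F\|=1$, let $E\subset Q$ and $k\le p$. There is $E'\subset E$ such that*
$$\mu(E'^c)\le(1+1/\ell)\,\mu(E^c)+1/n\tag{7}$$
*and*
$$\int_{E'}(\partial_kF)^2\mathrm d\mu\le n^{\gamma+o(1)}\int_EF^2\mathrm d\mu+e^{-c\ell^{3/2}}.$$

*Proof* Let $w:=(ne^{\sqrt\ell})^{-1/(1+s)}$, so that $w^{-2}=n^{\gamma+o(1)}$. Consider the lines parallel to the $k$-th axis that meet $Q$, and cut them into the segments $iw\le x_k<(i+1)w$.

Write $F=\omega P$. On almost every line, $P$ is a nonzero polynomial with fewer than $m_k$ complex roots. Call a segment *critical* if it lies within distance $w$ of a root. Each line has at most $4m_k$ critical segments. On the other segments, $|\partial_kF|\le(\ell+m_k/w)|F|$ inside $Q$, which is sufficient.

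For a critical segment $I$, let $h:=\sup_If$. We obtain $E'$ by removing $I$ from $E$ whenever
$$h\le C_1w^s\qquad\text{or}\qquad\int_{I\cap E}f\le\ell^{-1}\int_{I\setminus E}f,$$
where $C_1$ is a large constant. The mass removed is at most $\ell^Cw^{1+s}+\mu(E^c)/\ell$, which proves (7). If $s=0$, every critical segment is removed and the proof is complete.

Let $s>0$ and let $I$ be a remaining critical segment. On $I$, the density is within $Cw^s$ of a polynomial of degree less than $s$. For $C_1$ large, equivalence of norms on such polynomials gives $\int_If\ge chw$. Hence $\int_{I\cap E}f\ge chw/\ell$. It follows that $f\ge ch/\ell$ on a set $I'\subset I\cap E$ of length at least $cw/\ell$.

Let $r:=\lceil\sqrt\ell\rceil$. By (B1) and (5), $\sup|\partial_k^{r+1}F|\le\ell^{Cr}$. So on $I$, the Taylor polynomial of $F$ of degree $r$ and its derivative approximate $F$ and $\partial_kF$ within $(\ell^Cw)^r\le e^{-c\ell^{3/2}}$. Applying (A1) and (A2) to this polynomial gives
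$$\sup_I(\partial_kF)^2\le\ell^{Cr}w^{-3}\int_{I'}F^2+e^{-c\ell^{3/2}}.$$
Since $\int_If\le hw$ and $h\le C\ell f$ on $I'$,
$$\int_I(\partial_kF)^2f\le\ell^{Cr}w^{-2}\int_{I\cap E}F^2f+e^{-c\ell^{3/2}}.$$
We have $\ell^{Cr}=n^{o(1)}$. Sum over the segments and integrate over the lines. □

**Lemma 4** *Let $\{0\}\ne W\subsetneq S$ and $E\subset Q$. There are a subspace $W'\subset S$ of dimension $\dim W+1$ and a set $E'\subset E$ satisfying (7) such that*
$$\Theta(W',E')\le n^{\gamma+o(1)}\,\Theta(W,E)+e^{-c\ell^{3/2}}.$$

*Proof* Define operators from $S$ to itself by
$$T_k^-(\omega P)=\omega\,\partial_kP,\qquad T_k^0(\omega P)=\omega\,x_k\partial_kP,\qquad T_k^+(\omega P)=\omega\big((m_k-1)x_kP-x_k^2\partial_kP\big).$$
By (B1), their norms on $(S,\|\cdot\|)$ are at most $\ell^C$. In the Hermite basis:

- the entry of $T_k^-$ from $\boldsymbol j$ to $\boldsymbol j-\boldsymbol e_k$ is $\sqrt{2j_k}$;
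- the entry of $T_k^+$ from $\boldsymbol j$ to $\boldsymbol j+\boldsymbol e_k$ is $(m_k-1-j_k)\sqrt{(j_k+1)/2}$;
- $\mathcal N_k:=T_k^0-\frac12(T_k^-)^2$ is diagonal with entries $j_k$, by Hermite's equation.

Let $\Pi$ be the orthogonal projector on $W$ for $\|\cdot\|$. Let $\tau$ be the maximum of $\|(\mathbf I-\Pi)T\Pi\|_{\rm op}$ over the $3p$ operators $T_k^-,T_k^0,T_k^+$. We claim that $\tau\ge\ell^{-C}$.

Indeed, $\|(\mathbf I-\Pi)\mathcal N_k\Pi\|_{\rm op}\le\ell^C\tau$. As $\mathcal N_k$ is symmetric, $\|\mathcal N_k\Pi-\Pi\mathcal N_k\|_{\rm op}\le\ell^C\tau$ for every $k$. So all off-diagonal entries of $\Pi$ are at most $\ell^C\tau$ in absolute value. By (5) and Weyl's inequality, $\Pi$ is within $\ell^C\tau$ of a diagonal projector $\Pi'$.

If this distance is at least $1$, the claim holds. Otherwise $\Pi'$ has the same rank as $\Pi$, so there are two neighboring indices of which $\Pi'$ retains exactly one. The entries listed above then give $2^{-1/2}\le\|(\mathbf I-\Pi')T\Pi'\|_{\rm op}\le\ell^C\tau$ for some $T$. This proves the claim.

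Choose $T\in\{T_k^-,T_k^0,T_k^+\}$ and a unit vector $F\in W$ that attain $\tau$. Then $F':=(TF-\Pi TF)/\tau$ is a unit vector orthogonal to $W$. Set $W':=W+\mathbb RF'$. On $Q$ we have $|TF|\le\ell^C(|F|+|\partial_kF|)$, while $\Pi TF\in W$ has norm at most $\ell^C$. Lemma 3 applied to $F$ gives the result. □

**Lemma 5** *Fix $\delta\in(0,1)$.*

*(a) Uniformly in $1\le j\le J$, we have $q(n^{1-(\gamma+\delta)j})\ge(1-o(1))(j+1)/L$.*

*(b) If $p=1$, then $q(n^{1-\delta})\ge(1-o(1))(J+1)/L$.*

*Proof* Let $u\le n^{1-\delta}$ be the argument of $q$. Let $\|t\|_\mu=1$ and $q_t:=\int(t^2/u\wedge1)\,\mathrm d\mu$. We may assume $q_t\le\ell/L$, since otherwise the desired bound holds for $t$. The set $E:=Q\cap\{t^2\le u\}$ satisfies
$$\mu(E^c)\le q_t+e^{-c\ell^2}\le2\ell/L,\qquad\int_Et^2\mathrm d\mu\le u\ell/L\le1/2.\tag{8}$$
Hence $1/2\le K\|t\|^2\mu(E^c)$. This gives $\|t\|^2\ge n\ell^{-C}$, and so
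$$\Theta(\mathbb Rt,E)\le\ell^Cu/n^2.\tag{9}$$

*(a)* Apply Lemma 4 repeatedly, starting from $(\mathbb Rt,E)$. After $i\le j$ steps, we have a pair $(W_i,E_i)$ with $\dim W_i=i+1$ and
$$\Theta(W_i,E_i)\le n^{-1-\delta/2},\qquad\mu(E_i^c)\le(1+o(1))\big(\mu(E^c)+j/n\big).$$
The additive errors are negligible, because they total at most $Jn^{3J}e^{-c\ell^{3/2}}$. The process cannot stop at $W_i=S$: since $\omega\in S$ and $\mu(E_i)\to1$, we have $\Theta(S,E_i)\ge c$. Now apply (6) to $(W_j,E_j)$, and use (8) and $1/n=o(1/L)$.

*(b)* In this part we allow complex coefficients. We first prove a division step.

*Let $F=\omega P$ with $\deg P<m$, $\|F\|=1$ and $\epsilon^2:=\int_E|F|^2\mathrm d\mu\le1/n$. Then there is $F_1=\omega P_1$ with $\deg P_1=\deg P-1$, $\|F_1\|\ge1$ and $\int_E|F_1|^2\mathrm d\mu\le\ell^C\epsilon^2$.*

The polynomial $P$ is not constant, because $\mu(E)\to1$. Fix a compact interval of $\mu$-measure at least $3/4$. By Markov's inequality, it has a subset of $\mu$-measure at least $1/4$ on which $|P|<C_1\epsilon$. The density is bounded and $|P|^2$ is a real polynomial of degree at most $C\ell$. So $|P|<C_1\epsilon$ on an interval of length at least $c/\ell$.

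Let $\Gamma$ be the closure of the component of $\{z\in\mathbb C:|P(z)|<C_1\epsilon\}$ that contains this interval. By the minimum modulus principle, $\Gamma$ contains a root $z$ of $P$. Iterating (A2) on $\Gamma$ gives $|P^{(i)}(z)|\le C_1\epsilon(C\ell^3)^i$ for all $i$. By Taylor's formula, $|P(x)/(x-z)|\le C\ell^3\epsilon$ when $|x-z|\le\ell^{-3}$. Therefore
$$|F(x)/(x-z)|\le C\ell^3\big(\epsilon+|F(x)|\big),\qquad x\in\mathbb R.$$

Set $F_1:=(|z|+\ell)F/(x-z)$. On $Q$ we have $|F_1|\le C\ell^4(\epsilon+|F|)$. This follows from the last display if $|z|\le2\ell$, and from $|F_1|\le3|F|$ otherwise. Moreover, by (B1),
$$|z|+\ell=\|(x-z)F_1\|\le(\sqrt{2m}+|z|)\|F_1\|,$$
so $\|F_1\|\ge1$. This proves the division step.

By (9) and $\ell^{CJ}=n^{o(1)}$, we can apply this step $J$ times, normalizing each time. Taking a real or imaginary part, we obtain a real $F\in S_{m-J}$ with $\|F\|=1$ and $\int_EF^2\mathrm d\mu\le n^{-1-\delta+o(1)}$.

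Let $W:=\{RF:R\text{ a real polynomial},\ \deg R\le J\}\subset S$. We have $\int_{Q^c}F^2\le2m/\ell^2\le1/4$ and $F^2\le K$. So $F^2\ge1/(8\ell)$ on a subset of $Q$ of length at least $1/(2K)$. By (A1), $\sup_Q|R|\le\ell^{CJ}\|RF\|$. Hence $\Theta(W,E)\le n^{-1-\delta+o(1)}$, and we conclude by (6) and (8). □

*Proof (Theorem 1)* The lower bound follows from (2) and Jensen's inequality, since $\mathbb E\mathbf A_n=n\mathbf I$.

For the upper bound, let $\kappa:=n/\lambda_1(\mathbf A_{n-1})$. We show that for every fixed $a>1$,
$$\mathbb E[\kappa\mathbf 1_{\kappa>a}]=o(1).\tag{10}$$
By (C1), $\mathbb P[\kappa>a]\le Dn^{-c_a}$ for some $c_a>0$. Fix $\delta\in(0,1/2)$ with $2\delta<c_a$. Then the range $a<\kappa\le n^{2\delta}$ contributes $o(1)$. So does the range $\kappa>n/u_0$, by Lemma 1. There remains
$$n^{2\delta}<\kappa\le n/u_0=e^{O(\ell\log\ell)}.\tag{11}$$

• *Case $p=1$.* By Lemmas 2 and 5(b), the event (11) has probability at most $e^{-c\ell^{9/8}}$. Its contribution is $o(1)$.

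• *Case $\alpha<(1+s)/2$.* Decrease $\delta$ so that $\gamma':=\gamma+2\delta<1/\alpha$. Split (11) according to $n^{\gamma'j}<\kappa\le n^{\gamma'(j+1)}$, where $0\le j\le C\log\ell$. The $j$-th part has probability at most
$$n^{-(j+1)(1/\alpha-o(1))}+e^{-c\ell^{9/8}}.$$
For $j=0$, this follows from (C1) and $\kappa>n^{2\delta}$. For $j\ge1$, it follows from Lemmas 2 and 5(a). The total contribution is at most
$$\sum_{j\ge0}n^{-(j+1)(1/\alpha-\gamma'-o(1))}+e^{C\ell\log\ell-c\ell^{9/8}}=o(1).$$
This proves (10).

Let $\kappa_n:=n/\lambda_1(\mathbf A_n)\le\kappa$. By (10), the last term of (2) is at most $\sigma^2(D/n)\,\mathbb E\kappa\le(1+o(1))\sigma^2D/n$.

Consider the middle term of (2). The vectors $b^\perp(X_i)\psi(X_i)$ are centered, so the event $\{\kappa_n\le2\}$ contributes at most $4L\|b^\perp\|_\mu^2/n$. On its complement, we bound the integrand by $\kappa_nn^{-1}\sum_ib^\perp(X_i)^2$. In the $i$-th summand, deleting $X_i$ from $\mathbf A_n$ replaces $\kappa_n$ by a larger variable, which is independent of $X_i$ and distributed as $\kappa$. This part is therefore at most $\|b^\perp\|_\mu^2\,\mathbb E[\kappa\mathbf 1_{\kappa>2}]$. Both parts are $o(1)\|b^\perp\|_\mu^2$. □

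### 6.3 Proof of Theorem 2

Let $M$ be a large odd integer, and set
$$\boldsymbol m:=(M,M,1,\dots,1),\qquad d:=M-1,\qquad k:=\lceil M/\sqrt{\log M}\rceil,\qquad\eta:=M^{-k/10}.$$
We write $x\preceq y$ if $x\le e^{CM}y$, where $C$ depends only on $p$ and $s$. Such factors are negligible, since $e^{CM}=\eta^{-o(1)}$. Note that $\pi^{-p/2}\le K_{\boldsymbol m}\le M^2$.

**Lemma 6** *There exist $t\in S_{\boldsymbol m}$ with $\|t\|=1$ and smooth nonnegative functions $g^0,g^1$, supported in $[-4\sqrt M,4\sqrt M]^p$ and of $\mathcal H^s$-norm at most $Ce^{-M}$, such that:*

1. *$|t|\le\eta^2$ on $[-M^{1/4},M^{1/4}]^p$;*
2. *$\int g^0=\eta$ and $\int t^2g^0\ge(1-o(1))\eta K_{\boldsymbol m}$;*
3. *$\int g^1\preceq\eta$ and $\int t^2g^1\preceq\eta^{1+\gamma}$;*
4. *$\int F^2g^1\ge e^M\eta\|F\|^2$ for every $F\in S_{\boldsymbol m}$ with $\int Ft=0$.*

*Proof* Write the elements of $S_{\boldsymbol m}$ as $F=P(\xi,\zeta)\,\omega$, where $(\xi,\zeta):=(x_1,x_2)/\sqrt M$. Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. By (A3) in each variable and a direct bound on the monomials, $\|P\|_1\preceq\|F\|\preceq\|P\|_1$.

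*Step 1: a nearly extremal function that is flat at the origin.* Let $k_M:=\sum_{j<M}\varphi_j^2$. By (B2),
$$2k_M\le\varphi_M'^2+(2M+1-x^2)\varphi_M^2,$$
with equality at $0$ because $M$ is odd. The right side has derivative $-2x\varphi_M^2$. So $k_M$ is maximal at $0$.

By the Christoffel–Darboux formula, the unit vector of $S_M$ whose square at $0$ equals $k_M(0)$ is proportional to $\varphi_M(x)/x$. Write it as $V(x/\sqrt M)e^{-x^2/2}$. By (B3), the $d$ roots $\zeta_j$ of $V$, together with $0$, lie in $[-2,2]$ and are $2/M$-separated. By symmetry, the largest root $\zeta_*$ is at least $1/2$.

The elements of $S_M$ that vanish to order $k$ at $0$ form a subspace of codimension $k$. The diagonal $\tilde k_M$ of its reproducing kernel satisfies $\tilde k_M\le k_M$ and $\int(k_M-\tilde k_M)=k=o(M)$. By (B4), for fixed $\delta\in(0,1)$, the mean of $\tilde k_M$ on $[-\delta\sqrt M,\delta\sqrt M]$ is at least $(\sqrt{1-\delta^2/2}-o(1))k_M(0)$. Hence $\tilde k_M(z_1)\ge(1-o(1))k_M(0)$ for some $|z_1|\le\sqrt M$.

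Tensorize the normalized kernel at $z_1$ with the function of the previous paragraph and with $p-2$ copies of $\varphi_0$. We obtain a unit vector
$$t_0=U(\xi)V(\zeta)\,\omega\in S_{\boldsymbol m}$$
such that $\xi^k$ divides $U$ and $t_0(z)^2\ge(1-o(1))K_{\boldsymbol m}$ at $z:=(z_1,0,\dots,0)$. Both $\|U\|_1$ and $\|V\|_1$ lie between $e^{-CM}$ and $e^{CM}$.

*Step 2: perturbation.* By (A3), for $C_1$ large, the set $G:=\{\xi\in[0,1]:|U(\xi)|\ge e^{-C_1M}\}$ has length at least $1/2$. It therefore contains $d$ points that are $1/(2M)$-separated. Let $R$ be the monic polynomial with these roots, and set
$$T(\xi,\zeta):=U(\xi)V(\zeta)+\rho R(\xi)\zeta^d,\qquad\rho:=e^{-C_2M},\qquad t:=T\omega/\|T\omega\|.$$
For $C_2$ large, $\|t-t_0\|\le e^{-M}$, so $t(z)^2\ge(1-o(1))K_{\boldsymbol m}$.

Every monomial of $T$ has total degree at least $k$. Thus $|t|\preceq M^{-k/4}=\eta^{5/2}$ on $[-M^{1/4},M^{1/4}]^p$, which proves item 1.

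Let $g^0$ be a fixed smooth bump, rescaled to have center $z$, mass $\eta$ and radius $\eta^{1/(2p+2s)}$. Its $\mathcal H^s$-norm is $O(\eta^{1/2})$. Since $|\nabla t|\preceq1$, item 2 follows.

Let $I_j:=[\zeta_j-\frac1{2M},\zeta_j+\frac1{2M}]$. The roots of $V$ are bounded, so the modulus of its leading coefficient is $\succeq1$. By (A5), $|V|\succeq1$ at $0$ and at the endpoints of each $I_j$.

For $C_2$ large and $\xi\in G$, the polynomial $T(\xi,\cdot)$ therefore changes sign on each $I_j$, and the modulus of its leading coefficient is $\succeq1$. It has exactly one root $\zeta_j(\xi)$ in each $I_j$. These roots, together with $0$, are $1/M$-separated. By (A5), $|T(\xi,\zeta)|\succeq|\zeta-\zeta_j(\xi)|$ on $I_j$. Since $|T(\xi,\zeta_j(\xi'))|\preceq|\xi-\xi'|$ for $\xi,\xi'\in G$, each function $\zeta_j(\cdot)$ is Lipschitz on $G$ with constant $\preceq1$.

*Step 3: the real zeros of $T$ determine it stably.* For $P$ of degree at most $d$ in each variable, let
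$$\Delta^2:=\sum_{j=1}^d\int_GP(\xi,\zeta_j(\xi))^2\,\mathrm d\xi .$$
We claim that
$$\min_{a\in\mathbb R}\|P-aT\|_1\preceq\Delta.\tag{12}$$

Consider
$$H(\xi,\zeta):=P(\xi,\zeta)T(\xi,0)-P(\xi,0)T(\xi,\zeta).$$
For $\xi\in G$, the polynomial $H(\xi,\cdot)$ vanishes at $0$ and equals $P(\xi,\zeta_j(\xi))T(\xi,0)$ at $\zeta_j(\xi)$. Apply (A5) in $\zeta$, then (A3) in $\xi$ to each coefficient. This gives $\|H\|_1\preceq\Delta$.

Subtracting a multiple of $T$ from $P$ changes neither $H$ nor $\Delta$. The polynomial $T(\cdot,\zeta_*)=\rho\zeta_*^dR$ has degree $d$, so we may assume that $P(\cdot,\zeta_*)$ has degree less than $d$. Now
$$H(\xi,\zeta_*)=V(0)U(\xi)P(\xi,\zeta_*)-\rho\zeta_*^dR(\xi)P(\xi,0).\tag{13}$$
At the $d$ roots of $R$, which lie in $G$, this gives $|P(\cdot,\zeta_*)|\preceq\Delta$. By (A5), $\|P(\cdot,\zeta_*)\|_1\preceq\Delta$. Then (13) and (A4) give $\|P(\cdot,0)\|_1\preceq\Delta$. The definition of $H$ now gives $\|UP\|_1\preceq\Delta$. Applying (A4) to the coefficient of each power of $\zeta$ yields $\|P\|_1\preceq\Delta$. This proves (12).

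*Step 4: the strip.* Let $Z$ be the set of $x$ such that $\xi\in G$, $\zeta=\zeta_j(\xi)$ for some $j$, and $x_3,\dots,x_p\in[0,1]$. Define $w$ by $w^{1+s}=e^{C_3M}\eta$.

Convolve the indicator of the $2w$-neighborhood of $Z$ with a smooth mollifier of radius $w$, and multiply by $e^{-M}w^s$. The result $g^1$ has $\mathcal H^s$-norm at most $Ce^{-M}$. It equals $e^{-M}w^s$ within distance $w$ of $Z$, and it vanishes beyond distance $3w$. By the Lipschitz bound, its support has volume $\preceq w$. On this support $|t|\preceq w$, which gives item 3.

Let $F=P\omega$ be a unit vector orthogonal to $t$. Then $\Delta\succeq1$ by (12). Moreover $|\nabla F|\preceq1$, and $w=o(e^{-CM})$ for every $C$. Integrating over the translates $Z+y\boldsymbol e_2$, $|y|\le w$, we get
$$\int F^2g^1\ge e^{-CM}w^{1+s}$$
for large $M$, with $C$ independent of $C_3$. Taking $C_3=C+1$ proves item 4. □

*Proof (Theorem 2)* Apply Lemma 6 along a sequence of odd integers $M_j$, and index the resulting objects by $j$. Take $M_1$ large and let the sequence increase fast enough that
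$$4\sqrt{M_j}\le M_{j+1}^{1/4},\qquad\sum_{i>j}\int(g_i^0+g_i^1)\le\eta_j^3,\qquad\sum_{i\ge1}\int(g_i^0+g_i^1)<1.$$
Let
$$f:=f_0+\sum_{j\ge1}(g_j^0+g_j^1),$$
where $f_0\ge0$ is smooth, is supported in $[0,1]^p$ and carries the remaining mass. Then $f\in\mathcal H^s$. The distribution is sub-Gaussian, because $\sum_je^{CM_j}\eta_j<\infty$ for every $C$.

Fix $j$ and drop it from the notation. Write $F\in S_{\boldsymbol m}$ as $at+F'$, with $\int F't=0$. We use $(x+y)^2\ge(1-\epsilon)x^2-y^2/\epsilon$, with $\epsilon=1/M$ and with $\epsilon=1/2$. Lemma 6 gives
$$\int F^2g^0\ge(1-o(1))a^2\eta K_{\boldsymbol m}-M\eta K_{\boldsymbol m}\|F'\|^2,\qquad\int F^2g^1\ge\tfrac12e^M\eta\|F'\|^2-o(\eta)a^2.$$
Adding these inequalities yields $\|F\|_\mu^2\ge(1-o(1))\eta K_{\boldsymbol m}\|F\|^2$. Hence, for some positive $\epsilon_j\to0$,
$$K_{\boldsymbol m}\big(\|\mathbf G_{\boldsymbol m}^{-1}\|_{\rm op}\vee1\big)\le(1+\epsilon_j)/\eta.$$

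Given $\alpha$, let $n=n_j$ be the smallest integer $n\ge3$ with $\alpha n/\log n\ge(1+\epsilon_j)/\eta$. Then $\boldsymbol m\in\mathscr M_{n,\alpha}$ and $n\eta\sim(\log n)/\alpha$.

Next,
$$\int t^2(f-g^0)\preceq\eta^{1+\gamma}.$$
Indeed, $f_0$ and the earlier components contribute at most $\eta^4$ by item 1. The component $g^1$ is covered by item 3. The later components contribute at most $K_{\boldsymbol m}\eta^3$, and $\gamma\le2$.

View $\mu$ as a mixture in which the density $g^0/\eta$ has weight $\eta$. With probability $(1-\eta)^n=n^{-1/\alpha+o(1)}$, no observation comes from this component. Conditionally on this event, the $X_i$ have density $(f-g^0)/(1-\eta)$. By (3) and the conditional Jensen inequality,
$$\mathbb E\|b-\hat b_{\boldsymbol m}\|_\mu^2\ \ge\ \sigma^2(1-\eta)^{n+1}\frac{\int t^2g^0}{n\int t^2(f-g^0)}\ \ge\ \frac{\sigma^2}n\,n^{\gamma-1/\alpha-o(1)}.$$
Since $D_{\boldsymbol m}=M^2=n^{o(1)}$, this is the announced bound. □

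## A Polynomial inequalities

**(A1)** (Brudnyi and Ganzburg 1973) Let $B\subset\mathbb R^p$ be a convex body and let $E\subset B$ have positive volume. For a real polynomial $P$ of degree at most $d$,
$$\sup_B|P|\le(4p|B|/|E|)^d\sup_E|P|.$$
Applying this to the half of $E$ where $|P|$ is smallest gives $\sup_BP^2\le2(8p|B|/|E|)^{2d}|E|^{-1}\int_EP^2$.

**(A2)** (Pommerenke 1959) Let $\Gamma\subset\mathbb C$ be compact and connected, and suppose that it contains a segment of length $w$. For a polynomial $P$ of degree at most $d$,
$$\sup_\Gamma|P'|\le2e\,d^2w^{-1}\sup_\Gamma|P|.$$

The next three facts concern univariate polynomials of degree at most $2M$, in the notation of Section 6.3.

**(A3)** If $G\subset[0,1]$ and $|G|\ge1/2$, then $\|P\|_1^2\preceq\int_GP^2$. This follows from (A1) and the classical bound $\|P\|_1\le C^{\deg P}\sup_{[0,1]}|P|$.

**(A4)** (Mahler 1960) $\|P\|_1\|R\|_1\le2^{\deg(PR)}\|PR\|_1$.

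**(A5)** Let $z_0<\dots<z_r$ be $1/(2M)$-separated points of $[-3,3]$, with $r\le M$. Then
$$\prod_{i\ne j}|z_i-z_j|\ge(2M)^{-r}j!\,(r-j)!\succeq1.$$
By Lagrange's formula, $\|P\|_1\preceq\max_i|P(z_i)|$ when $\deg P\le r$.

## B Hermite functions

See Szegő (1975) for (B1)–(B3), and Anderson et al (2010, Chapter 3) for the semicircle law in (B4).

**(B1)** We have $|\varphi_j|\le1$, and
$$x\varphi_j=\sqrt{\tfrac j2}\,\varphi_{j-1}+\sqrt{\tfrac{j+1}2}\,\varphi_{j+1},\qquad\varphi_j'=\sqrt{\tfrac j2}\,\varphi_{j-1}-\sqrt{\tfrac{j+1}2}\,\varphi_{j+1}.$$

**(B2)** We have $\varphi_M''=(x^2-2M-1)\varphi_M$. The Christoffel–Darboux formula gives $2k_M=\varphi_M'^2+(2M-x^2)\varphi_M^2$, where $k_M=\sum_{j<M}\varphi_j^2$.

**(B3)** The $M$ zeros of $\varphi_M$ lie in $[-\sqrt{2M+1},\sqrt{2M+1}]$ and are $\pi/\sqrt{2M+1}$-separated.

**(B4)** The probability densities $M^{-1/2}k_M(\sqrt M\xi)$ converge weakly to $\pi^{-1}\sqrt{(2-\xi^2)_+}$. For odd $M$, Stirling's formula gives $k_M(0)=M\varphi_{M-1}(0)^2\sim\sqrt{2M}/\pi$.

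## C Concentration inequality

**(C1)** (Tropp 2012) Let $\mathbf Z_i$ be independent positive semi-definite matrices of size $d$, with $\|\mathbf Z_i\|_{\rm op}\le L$ and $\sum_i\mathbb E\mathbf Z_i=v\mathbf I$. For $x\in(0,1)$,
$$\mathbb P\Big[\lambda_1\Big(\sum_i\mathbf Z_i\Big)\le xv\Big]\le d\exp\big(-(1-x+x\log x)\,v/L\big).$$
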